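\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{oss}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dK}{d_{\mathcal{K}}}
\newcommand{\RM}{\mathcal{R}_M}
\newcommand{\RMK}{\mathcal{R}_M^{\mathcal{K}}}
\newcommand{\Lip}{\mathrm{Lip}_M}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{A short proof of semiconcavity\\ for the minimum time problem with time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the semiconcavity theorem of Continelli and Pignotti for the minimum time functional of the system $y'(t)=f(y(t-\tau),u(t))$. As in their work, $f$ is bounded by $M$ and $L$-Lipschitz in the state, with locally Lipschitz gradient; a Petrov condition holds with constant $\mu$; and the distance from the compact target is semiconcave, uniformly up to the boundary. The conclusion is semiconcavity on the $M$-Lipschitz histories that end outside the target and can be steered to it. The proof does not distinguish which of the compared trajectories arrives first, nor whether it arrives before or after time $\tau$. It works for $\tau<\mu/(ML)$ in place of $\tau<\mu/(6ML)$, and the numerical constant in the new bound cannot be increased.
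\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34K35, 49L20, 49N60

\section{Introduction}

We start from a control system without delay,
\[
y'(t)=f(y(t),u(t)),\qquad y(0)=x\in\R^n,
\]
whose controls $u$ are measurable functions with values in a compact set $U$. Given a compact target $\K$, the \emph{minimum time function} $T(x)$ is the infimum of the times in which $x$ can be driven to $\K$. It is locally Lipschitz under Petrov's controllability condition \cite{Petrov}. Cannarsa and Sinestrari \cite{CS} showed that, if $f$ and $\K$ are also regular enough, then $T$ is semiconcave outside the target; see \cite{CPS} for exit time problems and \cite{book} for a general account. A second approach transports normals to the target by the adjoint equation and yields an exterior sphere condition for the hypograph of $T$; see \cite{CN} and \cite[Theorem 3.1 and Corollary 3.2]{CMN}.

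This paper concerns the delayed system
\begin{equation}\label{sys}
\begin{cases}
y'(t)=f(y(t-\tau),u(t)), & t\ge 0,\\
y(t)=x(t), & t\in[-\tau,0],
\end{cases}
\end{equation}
for which $T$ is a functional of the history $x$. Let $M$ and $L$ be a bound and a Lipschitz constant for $f$, and let $\mu$ be the Petrov constant. Suppose also that $f$ has a locally Lipschitz gradient and that the distance from $\K$ is semiconcave, uniformly up to $\partial\K$ (see Remark \ref{reading}). Continelli and Pignotti \cite[Theorem 4.1]{CP} proved that, for $\tau<\mu/(6ML)$, the functional $T$ is semiconcave on the $M$-Lipschitz histories of the reachable set that end outside $\K$. We know of no other proof of their theorem. The recent semiconcavity results of \cite{JMWZZ} for state-dependent delays concern finite horizon problems.

The proof in \cite{CP} extends that of \cite{CS}. It applies one control to $x$, $x+h$ and $x-h$, and separates three cases according to how the trajectories meet the target. One of them rests on a boundary lemma, in which a control is run at half speed and three further cases arise from comparing the arrival time with $\tau$. It also requires evaluating $T$ at reflected histories, which are only $3M$-Lipschitz.

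We replace all of this by one argument. Let a control steer $x$ to $\K$ in time $\theta$, and put
\[
s=\tfrac12\big(T(x+h)-T(x-h)\big),
\]
which we may take to be nonnegative. We run the trajectory from $x-h$ for time $\theta-s$, and the one from $x+h$ for time $\theta+s$, repeating the last piece of the control. The midpoint of the two final positions is then within $O(\norm h^2)$ of $\K$. It follows that \emph{at least one} of the two trajectories comes within $O(\norm h^2)$ of $\K$ in its allotted time. By the choice of $s$, it does not matter which one: either gives the semiconcavity inequality. Only $M$-Lipschitz histories occur, no optimal control is needed, and $\tau<\mu/(ML)$ suffices.

Several ingredients come from earlier work, although we prove them all here. The estimates of Section \ref{sec:lip} are shortened versions of \cite[Proposition 3.2 and Theorem 3.3]{CP}, which follow \cite{CS}. The bound on second differences of trajectories at equal times is standard \cite[Chapter 7]{book}. Our repeated control plays the role of the half-speed control of \cite{CP}. Allotting travel times according to the unknown values of $T$ appears in Mordukhovich and Nam \cite[Proposition 3.7]{MN}, who prove concavity for constant dynamics and a target with convex complement. Our contribution is to make such a choice work for \eqref{sys} and for curved targets, and so to remove the case analysis.

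Section \ref{sec:prel} fixes the notation and the assumptions. Section \ref{sec:lip} proves Lipschitz continuity. Section \ref{sec:sc} proves semiconcavity and ends with two examples on the hypotheses, which the proof does not use. Section \ref{sec:concl} contains final comments.

\section{Preliminaries}\label{sec:prel}

For a nonempty closed set $\K\subset\R^n$, we write $\dK$ for the distance from $\K$, $\mathring\K$ for its interior, and $\K_r=\{z:\dK(z)<r\}$. The segment with endpoints $a,b$ is $[a,b]$. We fix $\tau>0$ and give $C([-\tau,0];\R^n)$ the supremum norm $\norm{\cdot}$. The following definition is that of \cite{CP}.

\begin{defn}
Let $S\subset C([-\tau,0];\R^n)$. A continuous $v:S\to\R$ is \emph{semiconcave} if every convex set $Q$ whose closure is a compact subset of $S$ admits a constant $c_Q$ with
\[
v(x+h)+v(x-h)-2v(x)\le c_Q\norm h^2\qquad\text{whenever }x,\,x\pm h\in Q .
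\]
\end{defn}

\subsection{The delayed minimum time problem}

We use the following assumptions.
\begin{itemize}
\item[$(H_1)$] The map $f:\R^n\times U\to\R^n$ is continuous, $|f|\le M$, and $f(\cdot,v)$ is $L$-Lipschitz for each $v\in U$.
\item[$(H_2)$] The sets $U\subset\R^m$ and $\K\subset\R^n$ are nonempty and compact.
\item[$(H_3)$] The derivative $D_zf(z,v)$ exists and is locally Lipschitz in $z$, uniformly in $v$.
\item[$(H_4)$] There are $\mu,\sigma>0$ such that each $z\in\K_\sigma\setminus\K$ has a nearest point $\pi(z)\in\K$ and a value $u_z\in U$ with
\[
f(z,u_z)\cdot(z-\pi(z))\le-\mu\,\dK(z).
\]
\item[$(H_5)$] The distance $\dK$ is semiconcave in $\R^n\setminus\mathring\K$, in the sense that for some $r,c>0$
\begin{equation}\label{dk}
\dK(a)+\dK(b)-2\dK\Big(\frac{a+b}2\Big)\le c\,|a-b|^2
\end{equation}
whenever $[a,b]\subset\K_r\setminus\mathring\K$.
\end{itemize}

\begin{oss}\label{reading}
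Assumptions $(H_1)$--$(H_4)$ are those of \cite{CP}. That paper also assumes that $\dK$ is semiconcave in $\R^n\setminus\mathring\K$, and uses this in the form of \eqref{dk} for all $a,b$ such that $a$, $b$ and $(a+b)/2$ lie in $\K_r\setminus\mathring\K$; see the first display in the proof of \cite[Lemma 4.2]{CP}. That form implies $(H_5)$. The uniformity of $c$ matters: if $c$ could depend on a compact convex subset of $\R^n\setminus\mathring\K$, as the wording of \cite[Definition 2.1]{CP} would allow, the theorem would be false (Example \ref{ex:unif}).
\end{oss}

A control is a measurable map $u:[0,\infty)\to U$. Integrating over successive intervals of length $\tau$ gives the unique solution $y(\cdot;x,u)$ of \eqref{sys}. With $\min\emptyset=+\infty$, put
\[
\theta(x,u)=\min\{t\ge0:y(t;x,u)\in\K\},\qquad T(x)=\inf_u\theta(x,u).
\]
Let $\Lip$ be the set of $M$-Lipschitz maps $[-\tau,0]\to\R^n$, and let
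\[
\RM=\{x\in\Lip:T(x)<\infty\},\qquad \RMK=\{x\in\RM:x(0)\in\K\}.
\]

Two observations let us treat the times before and after $\tau$ together. First, if $x\in\Lip$, then $y(\cdot;x,u)$ is $M$-Lipschitz on the whole of $[-\tau,\infty)$. Second, let $\varphi\ge0$ be continuous on $[-\tau,N]$, with $\varphi\le A$ on $[-\tau,0]$. Gronwall's inequality, applied to $t\mapsto\max_{[-\tau,t]}\varphi$, shows that
\begin{equation}\label{gron}
\varphi(t)\le A+L\int_0^t\varphi(\xi-\tau)\,d\xi\ \text{ on }[0,N]
\quad\Longrightarrow\quad \varphi\le Ae^{LN}\ \text{ on }[-\tau,N].
\end{equation}
Taking for $\varphi$ the distance between two trajectories and combining the two observations, we get
\begin{equation}\label{first}
|y(t';\tilde x,u)-y(t;x,u)|\le e^{LN}\norm{\tilde x-x}+M|t'-t|
\end{equation}
for $x,\tilde x\in\Lip$, $t\in[-\tau,N]$ and $t'\ge-\tau$.

\section{Lipschitz continuity of the value function}\label{sec:lip}

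In this section we assume $(H_1)$, $(H_2)$, $(H_4)$ and $\tau<\mu/(ML)$. We set
\[
\gamma=\mu-ML\tau>0,\qquad \delta=\min\{\sigma,M\tau\}.
\]
We first bound the time needed to finish once a trajectory is near the target.

\begin{prop}\label{petrov}
Let $x\in\Lip$, let $u$ be a control and let $t\ge0$. If $\dK(y(t;x,u))<\delta$, then
\[
T(x)\le t+\frac2\gamma\,\dK(y(t;x,u)).
\]
\end{prop}

\begin{proof}
By $(H_1)$ and $(H_4)$ we have $\gamma\le\mu\le M$, so $q=\sqrt{1-\gamma^2/M^2}$ lies in $[0,1)$. We keep $u$ up to time $t_0=t$ and continue it inductively, writing $y$ for the resulting trajectory. Suppose that it is defined up to time $t_j$ and that $z=y(t_j)$ satisfies $d_j:=\dK(z)<\delta$. Put $\ell=\gamma d_j/M^2\le\tau$ and $t_{j+1}=t_j+\ell$.

If $d_j=0$, then $d_{j+1}=0$. Otherwise we use the constant control $u_z$ on $(t_j,t_{j+1}]$. For $\xi$ in this interval, $|y(\xi-\tau)-z|\le M\tau$. Hence $(H_1)$ and $(H_4)$ give $y'(\xi)\cdot(z-\pi(z))\le-\gamma d_j$, and
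\[
d_{j+1}^2\le|y(t_{j+1})-\pi(z)|^2\le d_j^2-2\gamma d_j\ell+M^2\ell^2=q^2d_j^2 .
\]
Thus $d_j\le q^jd_0$ for all $j$, and $y$ lies in $\K$ at time
\[
\lim_j t_j\le t+\frac{\gamma d_0}{M^2(1-q)}=t+\frac{1+q}{\gamma}\,d_0\le t+\frac2\gamma\,d_0 .\qedhere
\]
\end{proof}

\begin{thm}\label{lip}
Under the assumptions of this section, $T$ is locally Lipschitz on $\RM$, and Lipschitz on each compact subset of $\RM$.
\end{thm}

\begin{proof}
Let $x,\tilde x\in\Lip$ satisfy $T(x)<N$ and $\norm{\tilde x-x}<\delta e^{-LN}$. If $\theta=\theta(x,u)<N$, then \eqref{first} gives $\dK(y(\theta;\tilde x,u))\le e^{LN}\norm{\tilde x-x}<\delta$. Applying Proposition \ref{petrov} and taking the infimum over $u$, we obtain
\begin{equation}\label{lipest}
T(\tilde x)\le T(x)+\frac2\gamma\,e^{LN}\norm{\tilde x-x}.
\end{equation}
So $T$ is bounded near each point of $\RM$, and hence on compact subsets. Moreover, $T$ is Lipschitz on any subset of $\RM$ where $T<N$: use \eqref{lipest} for pairs at distance less than $\delta e^{-LN}$, and $0\le T<N$ for the other pairs.
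\end{proof}

\section{Semiconcavity of the value function}\label{sec:sc}

The main result is the following. It contains \cite[Theorem 4.1]{CP}, where $\tau<\mu/(6ML)$ is assumed.

\begin{thm}\label{main}
Assume $(H_1)$--$(H_5)$ and $\tau<\mu/(ML)$. Then $T$ is semiconcave in $\RM\setminus\RMK$.
\end{thm}

The proof uses one lemma. It says that, if the last piece of a control is repeated, time can be transferred from one trajectory to another with only a second order effect on their midpoint.

\begin{lem}\label{repeat}
Assume $(H_1)$ and $(H_3)$. For each bounded set $Q\subset\Lip$ and each $N>0$ there is a constant $C$ with the following property. Let $x,\,x\pm h\in Q$, let $0\le s\le\theta\le N$, and let $u$ be a control such that
\begin{equation}\label{rep}
u(t)=u(t-s)\qquad\text{for }t\in(\theta,\theta+s].
\end{equation}
Then $y=y(\cdot;x,u)$ and $y_\pm=y(\cdot;x\pm h,u)$ satisfy
\[
|y_+(\theta+s)+y_-(\theta-s)-2y(\theta)|\le C\big(\norm h^2+s^2\big).
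\]
\end{lem}

\begin{proof}
Up to time $N$, the trajectories stay in a ball determined by $Q$, $M$ and $N$. For $a,b,z$ in this ball and $v\in U$, Taylor's formula at $(a+b)/2$, together with $(H_3)$ and $(H_1)$, gives
\[
|f(a,v)+f(b,v)-2f(z,v)|\le C|a-b|^2+L|a+b-2z| .
\]
By \eqref{first}, $|y_+-y_-|\le C\norm h$ on $[-\tau,N]$. So $\varphi=|y_++y_--2y|$, which vanishes on $[-\tau,0]$, satisfies the hypothesis of \eqref{gron} with $A=C\norm h^2$. Hence $\varphi(\theta)\le C\norm h^2$. Next, by \eqref{rep},
\begin{multline*}
y_+(\theta+s)+y_-(\theta-s)=y_+(\theta)+y_-(\theta)\\
+\int_{\theta-s}^{\theta}\big[f(y_+(t+s-\tau),u(t))-f(y_-(t-\tau),u(t))\big]\,dt .
\end{multline*}
By $(H_1)$ and \eqref{first}, the integral has norm at most $Cs(\norm h+s)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The functional $T$ is continuous by Theorem \ref{lip}. Passing to the closure, it suffices to consider a compact convex set $Q\subset\RM\setminus\RMK$. On $Q$, the functional $T$ is Lipschitz and $T(x)\ge\dK(x(0))/M>0$. So $\eta\le T<N$ on $Q$ for some $\eta,N>0$. Below, $C$ denotes constants that depend only on $Q$ and the data.

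Let $x,\,x\pm h\in Q$. Since $T$ is bounded on $Q$, we may assume that $\norm h$ is below any fixed threshold depending only on $Q$ and the data. Replacing $h$ by $-h$ if necessary, we have
\[
0\le s:=\frac{T(x+h)-T(x-h)}2\le C\norm h\le\eta .
\]
This choice of $s$ gives
\begin{equation}\label{balance}
T(x+h)-s=T(x-h)+s=\frac{T(x+h)+T(x-h)}2 .
\end{equation}

Take any control $u$ with $\theta:=\theta(x,u)<N$. Then $\theta\ge\eta\ge s$. Modify $u$ after time $\theta$ so that \eqref{rep} holds, and let $y,y_\pm$ be as in Lemma \ref{repeat}. Consider the moving segment
\[
S_\lambda=\big[\,y_+(\lambda(\theta+s)),\ y_-(\lambda(\theta-s))\,\big],\qquad 0\le\lambda\le1 .
\]
It has three properties:
\begin{itemize}
\item each $S_\lambda$ has length at most $C\norm h$, by \eqref{first};
\item $S_0=[x(0)+h(0),\,x(0)-h(0)]$ misses $\K$, because $Q$ is convex;
\item the midpoint of $S_1$ is within $C\norm h^2$ of $y(\theta)\in\K$, by Lemma \ref{repeat}.
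\end{itemize}

Let $\lambda$ be the first parameter at which $S_\lambda$ meets $\K$, or $\lambda=1$ if there is none. Then $S_\lambda$ is a limit of segments that miss $\K$, so it misses $\mathring\K$. It also contains a point $w$ with $\dK(w)\le C\norm h^2$, namely a point of contact with $\K$ or the midpoint of $S_1$. In particular $S_\lambda\subset\K_r\setminus\mathring\K$, since $\norm h$ is small.

Let $p$ be an endpoint of $S_\lambda$ nearest to $w$. Then $[p,2w-p]\subset S_\lambda$, and \eqref{dk} gives
\[
\dK(p)\le2\dK(w)+4c\,|p-w|^2\le C\norm h^2<\delta .
\]
The point $p$ is reached either by $y_+$ no later than $\theta+s$, or by $y_-$ no later than $\theta-s$. By Proposition \ref{petrov},
\[
T(x+h)\le\theta+s+C\norm h^2\qquad\text{or}\qquad T(x-h)\le\theta-s+C\norm h^2 .
\]
By \eqref{balance}, these are the same inequality, namely
\[
T(x+h)+T(x-h)\le2\theta+2C\norm h^2 .
\]
Taking the infimum over $u$ replaces $\theta$ by $T(x)$ and completes the proof.
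\end{proof}

We end with two examples concerning the hypotheses. The first shows that the bound on the delay cannot be replaced by $\tau<\alpha\mu/(ML)$ for any $\alpha>1$.

\begin{ex}\label{ex:sharp}
Let $n=1$, $M=L=1$, $0<\mu<1$ and $\tau>\mu$. Fix $\varepsilon\in(0,\mu)$ with $\mu+2\varepsilon\le\min\{1,\tau\}$. Take $\K=[-1,1]$ and $f(z,v)=g(z)$, where $g$ is smooth and odd, $|g|,|g'|\le1$, and
\[
g(1+\xi)=\xi-\mu-\varepsilon\qquad\text{for }0\le\xi\le\mu+\varepsilon .
\]
Such a $g$ exists because $\mu+\varepsilon<1$. Then $(H_1)$--$(H_5)$ hold with $\sigma=\varepsilon$.

Let $x(t-\tau)=1+\mu+t$ for $t\in[0,\varepsilon]$, let $x(0)=1+\varepsilon^2/2$, and let $x$ be affine on $[\varepsilon-\tau,0]$. Then $x$ is $1$-Lipschitz. For a constant $\kappa\in[0,\varepsilon^2/4]$, the trajectory from $x-\kappa$ equals $1+(t-\varepsilon)^2/2-\kappa(1+t)$ on $[0,\varepsilon]$. So these histories form a compact segment in $\RM\setminus\RMK$, and
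\[
T(x-\kappa)=\varepsilon+\kappa-\sqrt{\kappa^2+2(1+\varepsilon)\kappa}.
\]
As $\kappa\to0$, the second difference $T(x)+T(x-2\kappa)-2T(x-\kappa)$ is asymptotic to a positive multiple of $\sqrt\kappa$. Thus $T$ is not semiconcave.
\end{ex}

The second example justifies the last sentence of Remark \ref{reading}.

\begin{ex}\label{ex:unif}
In $\R^3$, let $|v|_*=|(v_1,v_2)|+2|v_3|$, $U=\{|v|_*\le1\}$ and $f(z,v)=v$. For every compact target, $(H_1)$--$(H_4)$ hold with $L$ arbitrarily small, and $T(x)$ is the $|\cdot|_*$-distance from $x(0)$ to the target. Let $E$ be the union of the closed Euclidean balls of radius $\sqrt2$ centred at $\pm e_3$. Put $z_j=(\cos\frac1j,\sin\frac1j,0)$ and
\[
\K=E\cup\bigcup_{j\ge1}\overline B(z_j,r_j),
\]
where the radii $r_j\in(0,\frac12)$ tend to $0$ and are small enough for what follows.

We claim that $\dK$ is semiconcave on each compact convex set $D\subset\R^3\setminus\mathring\K$. If $e_1\notin D$, then $D$ has positive distance from the set of centres of the balls. On $D$, the function $\dK$ is then an infimum of uniformly semiconcave functions. If $e_1\in D$, convexity forces $D\subset W=\{w:w_1-1\ge|w_3|\}$. The point $z_j$ lies outside $W$, on the re-entrant edge of $E$, so it is not a nearest point of $E$ to any $w\in W$. Hence $|w-z_j|-d_E(w)$ is positive on $W$. Its lower limit at infinity is at least $\sqrt2-1$, so its infimum over $W$ is positive. If each $r_j$ is below this infimum, then $\dK=d_E$ on $W$, and $d_E$ is semiconcave there.

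On the other hand, points of $E$ satisfy $|(w_1,w_2)|\le1+|w_3|$, so their $|\cdot|_*$-distance from $2z_j$ is at least $1$. The same holds for the points of $\overline B(z_i,r_i)$ with $i\ne j$, provided that $r_i\le\inf_{k\ne i}|2z_k-z_i|-1$, which is a positive number. At the constant history $2z_j+te_3$, with $|t|$ small, we therefore have
\[
T=1-\sqrt{r_j^2-t^2}.
\]
The second derivative at $t=0$ is $1/r_j$, which tends to infinity. So $T$ has no semiconcavity constant on the compact convex set of constant histories with values in $\overline B(2e_1,\frac14)$, although this set lies in $\RM\setminus\RMK$.
\end{ex}

\section{Conclusions}\label{sec:concl}

Under $(H_1)$--$(H_5)$ and $\tau<\mu/(ML)$, the semiconcavity of $T$ in $\RM\setminus\RMK$ follows from the Petrov estimate, Gronwall's inequality and one application of \eqref{dk}. The identity \eqref{balance} is what shortens the proof, since it lets an estimate for either perturbed trajectory replace an estimate for both.

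The smallness of the delay enters only through Proposition \ref{petrov}, where the Petrov constant drops from $\mu$ to $\mu-ML\tau$. Example \ref{ex:sharp} shows that semiconcavity can fail when this number is negative. We have not treated the borderline case $\tau=\mu/(ML)$.

\end{document}
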